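# TWO-SIDED RATES OF CONVERGENCE FOR RECURSIVE RADIAL BASIS FUNCTION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound from above and below the worst-case mean integrated absolute error (MIAE) of recursive radial basis function (RRBF) nets with bounded receptive fields. The input has an arbitrary distribution on a ball, the output has a bounded moment of order $1+s$, and the regression function has a given modulus of continuity. For compactly supported radial functions and any nested fields, the error is determined up to constant factors. The same holds for the Gaussian function if the fields satisfy a mild additional condition. For arbitrary diagonal receptive field matrices the error is determined up to logarithmic factors, and for $d\ge2$, $s\le1$ such a factor is unavoidable. Suitably tuned nets attain the minimax rate for Hölder exponents at most one.

## 1. INTRODUCTION

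A normalized radial basis function (RBF) net [10] averages its output weights with coefficients that decrease with the distance from the input to the centers. If the centers and weights are copied from the training data, the net is a kernel regression estimate (Xu, Krzyżak and Yuille [14]). If each node also keeps its own receptive field, new data can be added without changing the old nodes, and the net is called recursive. For spherical fields this is the recursive kernel estimate, whose convergence was studied by Devroye and Wagner [2], Greblicki and Pawlak [3], Krzyżak [7], and Györfi, Kohler and Walk [6]; see also [5].

Mazurek, Krzyżak and Cichocki [9] allowed diagonal receptive field matrices. For kernels with compact support, bounded inputs in $\mathbb R^d$, $E|Y|^{1+s}<\infty$ and an $\alpha$-Hölder regression function, they gave an upper bound on the MIAE which leads to the rate
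$$n^{-\alpha s/((2+s)(2\alpha+d))}.$$
Krzyżak and Partyka [8] later returned to these nets. We know of no matching lower bounds for general sequences of fields.

Better rates are known for other estimates. Stone's exponent $\alpha/(2\alpha+d)$ [12] is reached by the nonrecursive window estimate for any bounded input when the conditional variance is bounded [5, Chapter 5]. For $s<1$, the exponent $\alpha s/(\alpha(1+s)+ds)$ underlies the bounds of Zhao [15], who uses robust cell means, conditional moments and an input density bounded below. Baraud and Maillard [1] obtain related $L_1$ bounds for fixed designs. We do not claim these exponents as new.

Our aim is to find the error of the RRBF net itself, as a function of its receptive fields and with no assumption on the input distribution beyond bounded support. We obtain its order for nested fields, under a condition that is needed only for kernels of unbounded support. For all bounded diagonal fields we obtain it up to logarithms. As a consequence, the tuned net is minimax optimal with no logarithmic loss, also with the Gaussian kernel and only an unconditional moment. For $s\le1$ this at least triples the exponent of [9].

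## 2. RRBF NETS AND THEIR ERROR

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\mathbb R^m$. Write $\mu$ for the law of $X$ and $R(x)=E(Y|X=x)$. Given positive definite matrices $\Sigma_i$, put $\|x\|_i=(x^t\Sigma_i^{-1}x)^{1/2}$ and $K_i(x)=K(\|x\|_i)$. The RRBF net is
$$f_n(x)=\frac{\sum_{i=1}^nY_iK_i(x-X_i)}{\sum_{i=1}^nK_i(x-X_i)},\qquad 0/0=0. \tag{1}$$
As in [9], we consider two performance indices:
$$E|R(X)-f_n(X)|, \tag{2}$$
$$E|R(X_1)-f_n(X_1)|. \tag{3}$$

**Radial functions.** The function $K\ge0$ is measurable, and for some $c_1,c_2>0$, $r\in(0,1]$, $\kappa\ge1$ and $\tau>d+1$,
$$K(t)\ge c_1\ \ (0\le t\le r),\qquad K(t)\le c_2\Big(\frac{1+t'}{1+t}\Big)^{\tau}K(t')\ \ (t\ge\kappa t'\ge0). \tag{4}$$
The kernels of [9] are bounded, vanish beyond some $r'\ge r$ and are at least $c_1$ on $[0,r]$. They satisfy (4) with $\kappa=r'/r$. The kernels $e^{-t^2}$, $e^{-t}$ and $(1+t^2)^{-\tau/2}$ satisfy it with $\kappa=1$.

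**Distributions.** Let $B$ be the closed unit ball, and normalize Lebesgue measure so that $\operatorname{vol}B=1$. A *modulus* is a continuous, even, subadditive function $\rho:\mathbb R^d\to[0,\infty)$ with $\rho(0)=0$ and $\rho\le1$ on $B$. An example is $|x|^\alpha$, $0<\alpha\le1$. For $s>0$, the class $\mathcal P$ consists of all laws with
$$X\in B,\qquad E|Y|^{1+s}\le1,\qquad |R(x)-R(y)|\le\rho(x-y)\quad(x,y\in B).$$
These conditions imply $|R|\le3$ on $B$. We denote by $J$ the supremum over $\mathcal P$ of (2) or of (3). Every result holds for both choices. Put
$$p=\min(1+s,2),\qquad q=1-1/p.$$

**Receptive fields.** The $i$-th field is the ellipsoid $S_i=\{x:\|x\|_i\le1\}$. We assume $S_i\subset B$. Bounded inputs, fields and moments reduce to our normalization by rescaling. A *body* is a compact convex set that is symmetric about $0$ and has nonempty interior. For a body $Q$ let $b(Q)=\sup_Q\rho$. Define
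$$v_i=\operatorname{vol}S_i,\qquad b_i=b(S_i),\qquad V=\sum_iv_i,$$
$$\theta_j=\frac{v_j}{\sum_i\operatorname{vol}(S_i\cap S_j)},\qquad \Psi=\sum_jb_j\theta_j .$$

Throughout we assume (4), $S_i\subset B$ and $V\ge2$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $d$, $s$ and $K$.

## 3. RATES OF RRBF NETS

The fields are *nested* if, of any two of them, one contains the other. Spherical fields are always nested, and no monotonicity in $i$ is required.

**Theorem 1 (exact rate).** *Let the fields be nested. Suppose that either*

*(a) $K$ has bounded support, or*

*(b) for some $A,\delta>0$ we have $b_i\le A(v_i/v_j)^\delta b_j$ whenever $S_i\subset S_j$.*

*Then*
$$J\asymp\Big(\sum_{i=1}^nv_i\Big)^{-q}+\frac{\sum_{i=1}^nb_iv_i}{\sum_{i=1}^nv_i}. \tag{5}$$
*In case (b) the constants also depend on $A$ and $\delta$.*

Condition (b) holds for all spherical fields when $\rho(x)=|x|^\alpha$.

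Next let $\Sigma_i=\operatorname{diag}(\sigma_{i1}^2,\dots,\sigma_{id}^2)$. Then $S_i\cap S_j$ lies between the ellipsoid with semi-axes $\min(\sigma_{ik},\sigma_{jk})$ and its dilate by $\sqrt2$. Hence
$$V=\sum_{i=1}^n\prod_{k=1}^d\sigma_{ik},\qquad \Psi\asymp\sum_{j=1}^n\frac{b_j\prod_k\sigma_{jk}}{\sum_{i=1}^n\prod_k\min(\sigma_{ik},\sigma_{jk})}.$$

**Theorem 2 (diagonal fields).** *For diagonal $\Sigma_i$, with $L=1+\lfloor\log_2(1/\min_{i,k}\sigma_{ik})\rfloor$,*
$$c\big(V^{-q}+L^{-d}\Psi\big)\le J\le C\big(L^{(d-1)/p}V^{-q}+\Psi\big). \tag{6}$$

To compare this with [9, Theorem 2], put $\bar\sigma=\prod_k\min_i\sigma_{ik}$. The bound there is the larger of
$$(n^{s/(2+s)}\bar\sigma)^{-1/2}\quad\text{and}\quad\frac{\sum_jb_jv_j}{n\bar\sigma}.$$
Here we read $\|\Sigma_j\|$ in [9] as the radius of $S_j$, which is the reading that gives the rate stated there. The second quantity is at least $\Psi$. The assumptions of [9] give $L=O(\log n)$, and we always have $V\ge n\bar\sigma$ and $s/(4+2s)<q\le1/2$. So the first upper term in (6) is smaller than the first quantity by a power of $n$.

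Both theorems come from bounds for arbitrary positive definite matrices. A *chain* is a set of indices that can be ordered so that $S_i\subset2S_j$ whenever $i$ precedes $j$. Let $w$ be the least number of chains that partition $\{1,\dots,n\}$. For a body $Q\subset B$ put
$$\Gamma(Q)=\frac{\sum_ib(S_i\cap Q)\operatorname{vol}(S_i\cap Q)}{\sum_i\operatorname{vol}(S_i\cap Q)}.$$

**Theorem 3 (general fields).** *For positive definite $\Sigma_i$,*
$$c\Big(V^{-q}+\sup_{Q\subset B}\Gamma(Q)\Big)\le J\le C\big(w^{1/p}V^{-q}+\Psi\big).$$

**Corollary (minimax rate).** *Let $\rho(x)=d^{-1}\sum_k|x_k|^{\alpha_k}$ with $0<\alpha_k\le1$. Put*
$$\Delta=\sum_k1/\alpha_k,\qquad\gamma=\frac q{1+q\Delta}.$$
*The net with diagonal fields $\sigma_{ik}=i^{-\gamma/\alpha_k}$ has $J\asymp n^{-\gamma}$. Every estimate has worst-case error over $\mathcal P$ at least $cn^{-\gamma}$. The constants also depend on the $\alpha_k$.*

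These fields do not depend on $n$. If all $\alpha_k$ equal $\alpha$, the rate is
$$n^{-\alpha s/(\alpha(1+s)+ds)}\quad(s\le1),\qquad n^{-\alpha/(2\alpha+d)}\quad(s\ge1).$$

## 4. PROOFS

The letter $a$ in a sum runs over $1,2,4,\dots$, and $I$ denotes an indicator. We shall use
$$(1+t)^{-\tau}\le2^\tau\sum_aa^{-\tau}I\{t\le a\},\qquad K_i\le C\sum_aa^{-\tau}I_{aS_i}. \tag{7}$$
The second inequality follows from the first and (4) with $t'=0$.

For every body $Q$ and $t>0$,
$$b(tQ)\le\lceil t\rceil b(Q),\qquad\int_Q\rho\ge2^{-d-2}\,b(Q)\operatorname{vol}Q. \tag{8}$$
The first inequality is subadditivity. For the second, fix $x\in Q$ and integrate $\rho(x)\le2\rho(y)+2\rho(x/2-y)$ over $y\in Q/2$.

### 4.1. Two lemmas

For a finite measure $\lambda$ write $\|\lambda\|$ for its mass, and put
$$\mathcal E(H,\lambda)=\iint H(x-y)\,\lambda(dx)\lambda(dy).$$

**Lemma 1.** *Let $S,Q$ be bodies.*

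*(i) If $\lambda$ is carried by a translate of $Q$, then $\mathcal E(I_S,\lambda)\ge3^{-d}\|\lambda\|^2\operatorname{vol}(S\cap Q)/\operatorname{vol}Q$.*

*(ii) For $a\ge1$, $\mathcal E(I_{aS},\lambda)\le(4a)^d\mathcal E(I_S,\lambda)$.*

*Proof.* For a body $P$ let $\phi_P=I_{P/2}*\lambda$. The sets $x+P/2$ and $y+P/2$ meet only if $x-y\in P$. Therefore
$$\int\phi_P^2\le\operatorname{vol}(P/2)\,\mathcal E(I_P,\lambda).$$

For (i) take $P=S\cap Q$. The function $\phi_P$ has integral $\operatorname{vol}(P/2)\|\lambda\|$ and vanishes outside a translate of $\frac32Q$. The Cauchy–Schwarz inequality gives the claim.

For (ii), if $x-y\in aS$, $\xi\in x+S/2$ and $\eta\in y+S/2$, then $\xi-\eta\in(a+1)S$. Hence
$$\operatorname{vol}(S/2)^2\,\mathcal E(I_{aS},\lambda)\le\iint I_{(a+1)S}(\xi-\eta)\phi_S(\xi)\phi_S(\eta)\,d\xi\,d\eta\le\operatorname{vol}((a+1)S)\int\phi_S^2 .$$
This gives (ii), since $2a+2\le4a$. ∎

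For $u>0$ and a probability measure $\mu$ on $B$, put
$$H_u=\sum_iI_{uS_i},\qquad h_u=H_u*\mu,\qquad\lambda_u(dx)=\frac{\mu(dx)}{h_u(x)}.$$
By compactness, $h_u$ is bounded away from zero on the support of $\mu$. Thus $\lambda_u$ is finite.

The next lemma replaces the covering lemmas customary in this subject. Its method is borrowed from potential theory: Schur's test gives a capacity bound, and a maximum principle turns this into a weak-type inequality. See Quinn and Verbitsky [11].

**Lemma 2.** *(i) For every body $Q$ and every $z$,*
$$\lambda_u(z+Q)\le\frac{3^d\operatorname{vol}Q}{\sum_i\operatorname{vol}(uS_i\cap Q)}.$$
*(ii) For every finite measure $\nu$, every $a\ge1$ and every $t>0$,*
$$\lambda_u\{H_{au}*\nu>t\}\le4w(12a)^d\|\nu\|/t .$$

*Proof.* Write $\lambda=\lambda_u$ and $h=h_u$. We have $2/(h(x)h(y))\le h(x)^{-2}+h(y)^{-2}$, and $H_u$ is even. So for every Borel set $F$,
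$$\mathcal E(H_u,\lambda|_F)\le\int_F\frac{(H_u*\mu)(x)}{h(x)^2}\,\mu(dx)=\lambda(F). \tag{9}$$
Taking $F=z+Q$ and applying Lemma 1(i) to each $uS_i$ proves (i).

For (ii) let $F=\{H_{au}*\nu>t\}$. By (9) and Lemma 1(ii), $\mathcal E(H_{3au},\lambda|_F)\le(12a)^d\lambda(F)$. By Markov's inequality, the set
$$F'=\{x\in F:\ (H_{3au}*\lambda|_F)(x)\le2(12a)^d\}$$
has $\lambda(F')\ge\lambda(F)/2$.

Fix a point $z$ and a chain. Only the indices $i$ for which $z+auS_i$ meets $F'$ contribute to $(H_{au}*\lambda|_{F'})(z)$. If the chain has such indices, let $i_0$ be the first, and choose $x_0\in F'\cap(z+auS_{i_0})$. For each such $i$ we have $z-x_0\in2auS_i$, and so
$$z+auS_i\subset x_0+3auS_i.$$
The contribution of the chain is therefore at most $(H_{3au}*\lambda|_F)(x_0)\le2(12a)^d$.

It follows that $H_{au}*\lambda|_{F'}\le2w(12a)^d$ everywhere. Hence
$$t\lambda(F')\le\int_{F'}H_{au}*\nu\,d\lambda=\int H_{au}*\lambda|_{F'}\,d\nu\le2w(12a)^d\|\nu\|.\qquad∎$$

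Let $\mathcal U$ consist of $r$ and those numbers $u=2^kr$, $k\ge1$, for which no $uS_i$ contains $2B$. Then
$$\|\lambda_u\|\le\frac C{uV}\qquad(u\in\mathcal U). \tag{10}$$
To see this, let $\sigma_{ik}$ be the semi-axes of $S_i$. The set $uS_i\cap B$ contains an ellipsoid with semi-axes $\min(u\sigma_{ik},1)\ge r\sigma_{ik}$. For $u\in\mathcal U$ the shortest of these is at least $u\min_k\sigma_{ik}/2$. Thus $\operatorname{vol}(uS_i\cap B)\ge r^{d-1}uv_i/2$, and Lemma 2(i) with $Q=B$ gives (10).

### 4.2. The upper bound in Theorem 3

Let $x$ denote the test point, which is $X$ for (2) and $X_1$ for (3). Put
$$t_i=\|x-X_i\|_i,\qquad T=\min_it_i,\qquad N_{u,i}=\#\{j\ne i:t_j\le u\},$$
$$D=\sum_iK(t_i),\qquad W_i=K(t_i)/D,\qquad\varepsilon_i=Y_i-R(X_i),$$
with $W_i=0$ if $D=0$. When $T\le r$ the weights sum to one. Hence
$$|f_n(x)-R(x)|\le\Big|\sum_iW_i\varepsilon_i\Big|+6I\{T>r\}+I\{T\le r\}\sum_jW_j\rho(x-X_j). \tag{11}$$
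For (3) we have $T=0$. For (2), $P(T>r|x)\le e^{-h_r(x)}\le1/h_r(x)$. By (10), the middle term has mean at most $C/V$.

**The weights.** Let $u=r$ if $T\le r$. Otherwise choose $u=2^kr$, $k\ge0$, with $u<T\le2u$. In the second case $x-X_i\in2B\setminus uS_i$ for every $i$, so $u\in\mathcal U$ in both cases. We claim that
$$W_i\le C\,\frac{(1+t_i/u)^{-\tau}}{1+N_{u,i}}. \tag{12}$$

If $T\le r$, this follows from $D\ge c_1\max(1,N_{r,i})$ and $K(t)\le C(1+t)^{-\tau}$.

If $T>r$, then $N_{u,i}=0$. When $t_i<\kappa T$, we have $t_i/u\le2\kappa$, and $W_i\le1$ suffices. When $t_i\ge\kappa T$, condition (4) and $D\ge K(T)$ give
$$W_i\le c_2\Big(\frac{1+T}{1+t_i}\Big)^\tau\le C\Big(\frac u{u+t_i}\Big)^\tau.$$
This proves (12).

Given $x$, the count $N=N_{u,i}$ is a sum of independent indicators, with mean $\bar N\ge h_u(x)-1$. Therefore
$$E\frac1{(1+N)^2}\le2\int_0^1(1-t)Et^N\,dt\le2\int_0^1(1-t)e^{-(1-t)\bar N}dt\le\frac2{\bar N^2}.$$
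Treating $h_u(x)\le2$ trivially and using Jensen's inequality, we get
$$E\big[(1+N_{u,i})^{-k}\,\big|\,x\big]\le\big(3/h_u(x)\big)^k,\qquad1\le k\le2. \tag{13}$$

For index (3), node 1 adds nothing to the last term of (11). By Hölder's inequality, (12), (13) and (10), it adds to the mean of the first term at most
$$E\,W_1|\varepsilon_1|\le2(EW_1)^q\le CV^{-q}.$$
We omit this node from the two sums in (11) from now on. For every remaining $i$, the pair $(X_i,Y_i)$ is independent of $(x,N_{u,i})$.

**The noise.** Given the inputs, the $\varepsilon_i$ are independent and centered. By symmetrization and $p\le2$,
$$E\Big|\sum_iW_i\varepsilon_i\Big|\le2E\Big(\sum_iW_i^2|\varepsilon_i|^2\Big)^{1/2}\le2E\Big(\sum_iW_i^p|\varepsilon_i|^p\Big)^{1/p}.$$
By (12), (7) and Minkowski's inequality,
$$\Big(\sum_iW_i^p|\varepsilon_i|^p\Big)^{1/p}\le C\sum_{u\in\mathcal U}\sum_aa^{-\tau}\Big(\sum_i\frac{I\{t_i\le au\}|\varepsilon_i|^p}{(1+N_{u,i})^p}\Big)^{1/p}.$$
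Let $\nu(F)=E[|Y-R(X)|^pI\{X\in F\}]$, so that $\|\nu\|\le2^p$. Condition on $x$, apply Jensen's inequality and (13), and integrate over $x$. This gives
$$E\Big|\sum_iW_i\varepsilon_i\Big|\le C\sum_{u\in\mathcal U}\sum_aa^{-\tau}\int(H_{au}*\nu)^{1/p}\,d\lambda_u .$$
By Lemma 2(ii) and (10), each integral is at most
$$\int_0^\infty\min\big(\|\lambda_u\|,\,Cwa^dy^{-p}\big)\,dy\le C(wa^d)^{1/p}(uV)^{-q}.$$
Both sums converge geometrically. So the noise contributes at most $Cw^{1/p}V^{-q}$.

**The bias.** By (8), $\rho\le ab_j$ on $aS_j$. Hence (12), (7) and (13) give
$$E\big[I\{T\le r\}W_j\rho(x-X_j)\big]\le Cb_j\sum_aa^{1-\tau}\int\mu(x+aS_j)\,\lambda_r(dx).$$
The integral equals $\int\lambda_r(z+aS_j)\,\mu(dz)$. Since $rS_i\cap aS_j\supset r(S_i\cap S_j)$, Lemma 2(i) bounds it by $(3a/r)^d\theta_j$. As $\tau>d+1$,
$$E\big[I\{T\le r\}W_j\rho(x-X_j)\big]\le Cb_j\theta_j. \tag{14}$$
Summing over $j$ completes the upper bound. ∎

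### 4.3. The lower bound in Theorem 3

In all lower bounds we use scalar outputs, placed in the first coordinate of $\mathbb R^m$.

**The term $V^{-q}$.** Let $\eta=1/V$ if $s\le1$, and $\eta=1$ otherwise. Put $y=\eta^{-1/(1+s)}$. Let $X$ be uniform on $B$. Independently, let $Y$ take the values $y,-y,0$ with probabilities $\eta/2,\eta/2,1-\eta$. This law is in $\mathcal P$ and has $R=0$.

Condition on a test point $x\in B/2$, and let
$$N=\#\{i\ge2:\ t_i\le r,\ Y_i\ne0\}.$$
Then $EN\ge\eta(r/2)^d(V-1)\ge c\eta V\ge c$, and $ED\le CV$ by (7). The Paley–Zygmund inequality gives $P(N\ge EN/2)\ge c$. Apply Khintchine's inequality to the signs of the outputs, and then the Cauchy–Schwarz inequality:
$$E|f_n(x)|\ge cy\,E\frac{\sqrt N}D\ge cy\,\frac{(EN^{1/4})^2}{ED}\ge c\,\frac{y\sqrt{\eta V}}V=cV^{-q}.$$
Since $B/2$ has probability $2^{-d}$, we obtain
$$J\ge cV^{-q}. \tag{15}$$

**Removing the randomness.** Let $H=\sum_iK_i$. For a probability measure $\mu$ on $B$ put
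$$m_\mu=\frac{H*(\rho\mu)}{H*\mu}.$$
Take $X\sim\mu$ and $Y=\rho(X)$, which gives a law in $\mathcal P$. Condition on $x$, and put
$$\bar D=(H*\mu)(x),\qquad Z=\sum_iK(t_i)\big(\rho(X_i)-m_\mu(x)\big).$$
Both $f_n(x)$ and $m_\mu(x)$ lie in $[0,1]$, and $\bar D(f_n-m_\mu)=Z+(\bar D-D)(f_n-m_\mu)$. Hence
$$|f_n(x)-m_\mu(x)|\le\min\Big(1,\frac{|Z|+|D-\bar D|}{\bar D}\Big).$$

For index (2), $Z$ and $D-\bar D$ are centered and have variance at most $\bar D\sup K$. For index (3), one summand of each is changed by a bounded amount. In both cases the conditional mean of the last display is at most $C\bar D^{-1/2}$.

Now $\bar D\ge c_1h_r(x)$. So the Cauchy–Schwarz inequality and (10) give $E|f_n(x)-m_\mu(x)|\le CV^{-1/2}$. By (15) and $q\le1/2$,
$$\mathcal B:=\sup_\mu\int|\rho-m_\mu|\,d\mu\le J+CV^{-1/2}\le CJ. \tag{16}$$

**Two input distributions.** Fix a body $Q\subset B$, and put
$$G_0=\int_QH,\qquad G_1=\int_Q\rho H.$$
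We may assume $G_1>0$, since otherwise (17) below gives $\Gamma(Q)=0$. Let $\mu_0$ have density $HI_Q/G_0$. Let $\mu_1=(\mu_0+\delta_0)/2$, where $\delta_0$ is the unit mass at the origin.

Put $\pi=H/(H+H*\mu_0)$. Since $\rho(0)=0$, we have $m_{\mu_1}=(1-\pi)m_{\mu_0}$. Thus, $\mu_0$-almost everywhere,
$$\pi\rho=(\rho-m_{\mu_1})-(1-\pi)(\rho-m_{\mu_0}).$$
Integrating this identity and using the Cauchy–Schwarz inequality gives
$$3\mathcal B\ge\int\pi\rho\,d\mu_0=\frac1{G_0}\int_Q\frac{\rho H^2}{H+H*\mu_0}\ge\frac{G_1^2}{G_0\int_Q\rho\,(H+H*\mu_0)}.$$
From $\rho(x)\le\rho(y)+\rho(x-y)$ we get
$$\int_Q\rho\,(H*\mu_0)\le\frac{G_1}{G_0}\int_{2Q}H+\int_{2Q}\rho H .$$

Let $P_i=S_i\cap Q$. We have $K_i\ge c_1$ on $rP_i\subset Q$, and $aS_i\cap2Q\subset2aP_i$. So (7), (8) and $\tau>d+1$ imply
$$G_0\asymp\int_{2Q}H\asymp\sum_i\operatorname{vol}P_i,\qquad G_1\asymp\int_{2Q}\rho H\asymp\sum_ib(P_i)\operatorname{vol}P_i . \tag{17}$$
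Therefore $\int_Q\rho\,(H+H*\mu_0)\le CG_1$, and $\mathcal B\ge cG_1/G_0\ge c\Gamma(Q)$. Together with (15) and (16), this proves Theorem 3. ∎

### 4.4. Proof of Theorem 1

The second term of (5) is $\Gamma(B)$, so the lower bound follows from Theorem 3.

For the upper bound, $w=1$, so the first two terms of (11) have mean at most $CV^{-q}$. To estimate the third, list the fields so that $S_1\subset\dots\subset S_n$. Let $k$ be the least index with $\sum_{i\le k}v_i\ge V/2$.

For $j\ge k$ we have $\theta_j\le2v_j/V$ and $b_j\ge b_k$. Also $\sum_{j\ge k}v_j\ge V/2$. Hence
$$\sum_{j\ge k}b_j\theta_j\le2\Gamma(B),\qquad b_k\le2\Gamma(B).$$
By (14), it remains to show that the nodes $j<k$ contribute at most $Cb_k$.

In case (a), $W_j>0$ implies $\rho(x-X_j)\le Cb_j\le Cb_k$ by (8), and the weights sum to at most one.

In case (b), group the nodes $j<k$ according to
$$2^{-l-1}<v_j/v_k\le2^{-l},\qquad l=0,1,\dots.$$
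Since $\operatorname{vol}(S_i\cap S_j)=\min(v_i,v_j)$, the $\theta_j$ in each group sum to at most $2$. So
$$\sum_{j<k}b_j\theta_j\le2Ab_k\sum_l2^{-l\delta},$$
and (14) applies. ∎

### 4.5. Proof of Theorem 2

Give node $i$ the type $(\lfloor\log_2(1/\sigma_{ik})\rfloor)_{k\le d}\in\{0,\dots,L-1\}^d$. Nodes whose types agree in the first $d-1$ coordinates form a chain when ordered by $\sigma_{id}$. Hence $w\le L^{d-1}$, and Theorem 3 gives the upper bound.

For the lower bound, fix a type and let $Q$ be one of its fields. Every field $S_j$ of this type satisfies $S_j\subset2(S_j\cap Q)$ and $Q\subset2S_j$. Therefore
$$b_jv_j\le2^{d+1}b(S_j\cap Q)\operatorname{vol}(S_j\cap Q),\qquad\operatorname{vol}(S_i\cap Q)\le2^d\operatorname{vol}(S_i\cap S_j).$$
So the sum of $b_j\theta_j$ over this type is at most $2^{2d+1}\Gamma(Q)$. There are at most $L^d$ types, and Theorem 3 gives $\Psi\le CL^dJ$. Combine this with (15). ∎

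### 4.6. Proof of the Corollary

The fields are nested, with $v_i=i^{-\gamma\Delta}$ and $i^{-\gamma}/d\le b_i\le i^{-\gamma}$. Thus (b) holds with $A=d$ and $\delta=1/\Delta$. Since $\gamma(1+\Delta)<1$ and $q(1-\gamma\Delta)=\gamma$, both terms of (5) have order $n^{-\gamma}$.

The bound for arbitrary estimates is a standard application of Assouad's method [13]. Put $h=n^{-\gamma}$, $\epsilon=h/(2d)$ and $\eta=\epsilon^{1/q}\le1/4$. Let $\mu$ be uniform on the points of $B$ whose $k$-th coordinate is an integer multiple of $h^{1/\alpha_k}$ for every $k$. There are $M\ge ch^{-\Delta}$ such points.

At each of them choose $R(z)=\pm\epsilon$ with an independent fair sign. Distinct points satisfy $\rho(z-z')\ge2\epsilon$. So $\min_z\{R(z)+\rho(x-z)\}$ extends $R$ to $B$ with modulus $\rho$. Given $X=z$, define the output as follows.

- If $s\le1$, let $Y=R(z)/\eta$ with probability $\eta$, and $Y=0$ otherwise.
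- If $s>1$, let $Y=\pm1$ with mean $R(z)$.

In both cases $E|Y|^{1+s}=1$, and the two possible conditional laws at $z$ have Hellinger affinity at least $1-\eta$.

Condition on the test point being $z$ and on all other signs. The two possible laws of the data have affinity at least $(1-\eta)(1-\eta/M)^n$. This is at least $c$, because $n\eta/M\le Cnh^{1/q+\Delta}=C$. By Le Cam's inequality the overlap $\int\min(dP_+,dP_-)$ of these laws is at least $c^2/2$. Hence every estimate has mean error at least a constant times $\epsilon$ at $z$. Average over $z$ and the signs. ∎

## 5. EXAMPLES

**Spherical fields.** Let $\rho(x)=|x|^\alpha$, and let $S_i$ have radius $i^{-t}$. Theorem 1 gives, with constants depending also on $\alpha$ and $t$,
$$J\asymp n^{-q(1-dt)}+n^{-\alpha t}\quad(0<t<1/d),\qquad J\asymp(\log n)^{-q}\quad(t=1/d).$$
The rate theorem of [9] does not apply once $dt\ge s/(2+s)$.

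**Thin fields.** Formula (5) can fail badly without nesting. Let $d=2$, $\rho(x)=|x|$ and $h=k^{-1/4}$. Take $k$ discs of radius $h$, and $\lceil kh\rceil$ ellipses equal to the ellipse $Q$ with semi-axes $1$ and $h^2$. The right side of (5) tends to zero as $k\to\infty$. However, every field meets $Q$ in a set of area of order $h^3$ if it is a disc, and $h^2$ otherwise. So $\Gamma(Q)\ge c$, and $J\ge c$ by Theorem 3. Nodes carrying a vanishing share of the total volume thus destroy uniform convergence.

**The logarithmic factor.** The factor $L^{(d-1)/p}$ in (6) cannot be reduced when $s\le1$. The construction is modelled on the classical counterexamples for differentiation along rectangles [4].

**Proposition.** *Let $d\ge2$ and $s\le1$. For every sufficiently large integer $\ell$ and every integer $N\ge2^\ell$, there are $n\asymp\ell^{d-1}N$ diagonal fields, with semi-axes in $[2^{-\ell},2^{-\ell/(2d)}]$ and $V=n2^{-\ell}$, such that*
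$$J\ge c\,\ell^{(d-1)/p}V^{-q}$$
*for every modulus, including $\rho=0$.*

*Proof.* Consider the integer vectors $e$ with $e_k\ge\ell/(2d)$ and $\sum_ke_k=\ell$. Their number is $g\asymp\ell^{d-1}$. Let $F_e$ be the axis-parallel ellipsoid with semi-axes $2^{-e_k}$, and use each $F_e$ for $N$ nodes. Then $n=gN$ and $V=gN2^{-\ell}$.

Put $M=\lceil2^\ell/g^2\rceil$. For large $\ell$,
$$M/N\le1/2,\qquad gV/2\le N/M\le gV.$$
Draw $z_1,\dots,z_M$ independently and uniformly from $B/2$. Given these points, define the law of $(X,Y)$ as follows.

- For each $j$, with probability $1/N$, let $X=z_j$ and $Y=\pm y$ with a fair sign, where $y=(N/M)^{1/p}$.
- With the remaining probability, choose $j$ and $e$ uniformly, draw $U_e$ uniformly from $(r/2)F_e$, and let $X=z_j+U_e$ and $Y=0$.

Then $R=0$ and $E|Y|^p=1$. All expectations below also average over the $z_j$.

The test point is of the second kind with probability at least $1/2$. Condition on this event and on its labels $j,e$, so that $x=z_j+U_e$. We show that $ED\le CV$.

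Write $K_{e'}$ for the kernel with field $F_{e'}$. Comparing ellipsoids with their bounding boxes gives, for every $\xi$,
$$P(U_e\in\xi+aF_{e'})\le Ca^d\prod_k\min(1,2^{e_k-e'_k})=Ca^d2^{-|e-e'|_1/2}.$$
By (7), $EK_{e'}(U_e-\xi)\le C2^{-|e-e'|_1/2}$. Applying this to each of two independent variables $U_e$ and $U'_{e''}$, we get
$$EK_{e'}(U_e-U'_{e''})\le C2^{-(|e-e'|_1+|e'-e''|_1)/4}.$$

There are three contributions to $ED$.

- Training points attached to a center other than $z_j$ contribute at most $CV$, since that center is independent and has bounded density.
- Training points equal to $z_j$ contribute at most $C\sum_{e'}2^{-|e-e'|_1/2}\le C$.
- Training points of the form $z_j+U'_{e''}$ contribute at most
$$\frac{CN}{Mg}\sum_{e',e''}2^{-(|e-e'|_1+|e'-e''|_1)/4}\le CV.$$

Index (3) adds $K(0)$. Hence $ED\le CV$.

Let $\Omega$ be the event that some node $i\ge2$ with field $F_e$ is centered at $z_j$. Then $P(\Omega)\ge1-(1-1/N)^{N-1}\ge1/2$. On $\Omega$, the mean of $|f_n(x)|$ over the signs is at least $c_1y/D$. By the Cauchy–Schwarz inequality,
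$$E|f_n(x)|\ge c_1y\,\frac{P(\Omega)^2}{ED}\ge c\,\frac{(gV)^{1/p}}V=c\,g^{1/p}V^{-q}.$$
Some fixed choice of $z_1,\dots,z_M$ gives an error at least as large as the average. ∎

## 6. CONCLUSIONS

For bounded nested fields, under either condition of Theorem 1, the worst-case MIAE of an RRBF net is governed by two numbers. They are the total volume of the fields and the volume-weighted mean of the modulus over them. For general bounded diagonal fields the pairwise intersections enter, and they determine the error up to logarithmic factors. We have shown that the logarithmic factor in the noise term is exact for $s\le1$. We have not determined the exact logarithmic factor in the bias term. For fields that are neither nested nor diagonal, the two bounds of Theorem 3 need not match.
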